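# The gradient complexity of Newton-based statistical inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the sandwich covariance of a convex empirical risk minimizer can be computed from $N$ stochastic gradients. The approximate Newton method of Li, Kyrillidis, Liu and Caramanis has an error bound that decays more slowly than $N^{-1/4}$. For condition number $\kappa$, we obtain normalized Frobenius error $O(\sqrt{\kappa/N})$ with working memory linear in the dimension. Once $N$ exceeds the sample size $n$, a second algorithm beats the Monte Carlo rate, with spectral error $O(\sqrt{\kappa n}/N)$. Neither bound contains the dimension or a logarithm, and each has one further explicit term for non-quadratic losses. For $\kappa\le n$, $\kappa\le N\le n^2/8$ and large enough dimension, we prove matching lower bounds for all adaptive randomized algorithms.

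## 1 Introduction

Confidence intervals for an $M$-estimator are read off the matrix $\Sigma=H^{-1}GH^{-1}$. Here $H$ is the Hessian of the empirical risk at its minimizer, and $G$ is the covariance of the individual gradients there. When the dimension $p$ is large, one would like to compute $\Sigma$, or just its diagonal, without forming $H$.

Li, Kyrillidis, Liu and Caramanis [LKLC18] do this by averaging outer products of stochastic Newton steps, each computed by an inner loop of gradient differences. With $T$ outer and $L$ inner iterations, their Theorem 1 bounds the expected spectral error by a problem-dependent multiple of $T^{-d_o/2}+L^{-1/2}$, where $d_o\in(\frac12,1)$. For $N\asymp TL$ gradients this is at best $N^{-d_o/(2+2d_o)}$, which is slower than $N^{-1/4}$. Later estimators built from an averaged SGD trajectory also stop short of $N^{-1/4}$. Plug-in estimators reach the exponent $1/2$, but they form and invert a $p\times p$ Hessian.

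We prove the following results, which are compared with earlier work in Section 5. In this list $\Sigma$ is normalized and the term for non-quadratic losses is omitted.

- An unbiased inner loop gives Frobenius error $O(\sqrt{\kappa/N})$ in every dimension, with $O(p)$ working memory (Theorem 1).
- For $N\ge n\ge\kappa$, the spectral error improves to $O(\sqrt{\kappa n}/N)$, again in every dimension (Theorem 2).
- Both rates are optimal up to absolute constants (Theorem 3 and Corollary 1). In the range considered, spectral accuracy $\epsilon$ therefore costs $\Theta(\min\{\kappa/\epsilon^2,\sqrt{\kappa n}/\epsilon\})$ gradients.

## 2 Unregularized $M$-estimation

Let $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^p$ have minimizer $\hat\theta$. Our target is

$$\Sigma=H^{-1}GH^{-1},\qquad H=\nabla^2f(\hat\theta),\qquad G=\frac1n\sum_{i=1}^n\nabla f_i(\hat\theta)\nabla f_i(\hat\theta)^\top .$$

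A *query* chooses $i$ and $\theta$ and receives $\nabla f_i(\theta)$. Arithmetic is exact. We write $\|\cdot\|$ for the Euclidean and spectral norms. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide only absolute constants.

The algorithm is given a starting point $\theta_0$ and numbers $\alpha,\beta,h,\sigma$ such that:

- **(A1)** $f$ is $\alpha$-strongly convex;
- **(A2)** each $f_i$ is $C^2$, with $0\preceq\nabla^2f_i\preceq\beta I$;
- **(A3)** each $\nabla^2f_i$ is $h$-Lipschitz;
- **(A4)** $\frac1n\sum_i\|\nabla f_i(\hat\theta)\|^4\le\sigma^4$ and $\|\theta_0-\hat\theta\|^2\le\sigma^2/(\alpha\beta)$.

Conditions (A1)–(A3) are the hypotheses of [LKLC18, Theorem 1], with $\beta=\max_i\beta_i$ and $h=\max_ih_i$. Condition (A4) holds for some finite $\sigma$ and fixes the scale: $\|\Sigma\|_F\le\sigma^2/\alpha^2$. Define

$$\kappa=\beta/\alpha,\qquad \chi=h\sigma/\alpha^2 .$$

A start at distance $R$ from $\hat\theta$ can instead be handled with $O(\kappa\log(2+\alpha\beta R^2/\sigma^2))$ extra queries (Lemma 5).

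### 2.1 Statistical inference with unbiased Newton steps

Fix an anchor $\theta$ and an increment $\delta>0$. Let $q=1-1/(2\kappa)$, let $D_i(0)=0$, and for $u\ne0$ let

$$D_i(u)=\frac{\|u\|}{\delta}\Big[\nabla f_i\Big(\theta+\delta\frac{u}{\|u\|}\Big)-\nabla f_i(\theta)\Big].$$

> **Inner loop $\mathrm{Inv}(x)$.**
> 1. Draw $\tau$ with $\mathbb P(\tau=t)=(1-q)q^t$ for $t\ge0$. Set $u_0=x/\beta$.
> 2. For $j=1,\dots,\tau$, draw $i_j$ uniformly from $[n]$ and set $u_j=x/\beta+q^{-1}\big(u_{j-1}-D_{i_j}(u_{j-1})/\beta\big)$.
> 3. Return $u_\tau$.

Every call to a subroutine uses fresh randomness.

> **Algorithm 1: inference in linear memory.**
> 1. Run SGD from $\theta_0$ with steps $2/(\alpha(t+8\kappa))$. Let the anchor $\theta$ be the average of $\theta_0,\dots,\theta_{N-1}$ with weights proportional to $t+8\kappa-1$.
> 2. For $t=1,\dots,T=\lceil N/\kappa\rceil$, draw $i$ uniformly and set $g_t=\nabla f_i(\theta)$. Make two calls, $u_t=\mathrm{Inv}(g_t)$ and $v_t=\mathrm{Inv}(g_t)$.
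> 3. Return $\widehat\Sigma=\frac1{2T}\sum_t(u_tv_t^\top+v_tu_t^\top)$.

The factor $q^{-1}$ compensates for the random stopping. Up to the finite-difference error, $\mathrm{Inv}(x)$ is unbiased for $\nabla^2f(\theta)^{-1}x$, so its length need not grow with the target accuracy. Using two independent calls keeps the inner-loop variance out of the mean of the outer product.

**Theorem 1.** *Assume (A1)–(A4), $N\ge\kappa$ and $h\delta/\alpha\le1/(16\sqrt N)$. Algorithm 1 makes $O(N)$ queries in expectation, and*

$$\mathbb E\|\widehat\Sigma-\Sigma\|_F\lesssim\frac{\sigma^2}{\alpha^2}\cdot\frac{\sqrt\kappa+\chi}{\sqrt N}.$$

Coordinate-wise intervals need only the diagonal of $\widehat\Sigma$, which takes $O(p)$ memory and $O(p)$ operations per query. The proof does not use finiteness of $n$. It therefore also covers a population risk, with each fresh sample differentiated at no more than two points. If a positive semidefinite estimate is needed, take the positive part of $\widehat\Sigma$. This does not increase the Frobenius error and at most doubles the spectral error.

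## 3 Statistical inference with several passes over the data

A budget of $N=kn$ queries permits accurate solves along the leading $k$ eigenvectors of $G$. The rest of $G$ has spectral norm at most $\sigma^2/k$, and so is easier to treat by sampling. Algorithm 2, stated in Appendix A, combines these two observations.

**Theorem 2.** *Assume (A1)–(A4), $N\ge n\ge\kappa$ and $h\delta/\alpha\le1/(16N^2\sqrt p)$. Algorithm 2 makes $O(N)$ queries in expectation, and*

$$\mathbb E\|\widehat\Sigma-\Sigma\|\lesssim\frac{\sigma^2}{\alpha^2}\left(\frac{\sqrt{\kappa n}}{N}+\frac{\chi}{\sqrt n}\,e^{-N/n}\right).$$

Two devices keep logarithms out of this bound. First, the accuracy of the solves is graded over dyadic groups of eigenvectors. Second, a recursive correction turns $O(k)$ noisy matrix-vector products into a product with a $k$-column matrix, with the spectral error of a single product (Lemma 3). This correction needs only second moments of the noise.

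Algorithm 2 stores $n$ gradients and computes their singular value decomposition. Thus Theorem 2 saves queries but does not have linear memory.

## 4 Lower bounds

Let $\mathcal R_{\rm op}(N)$ be the minimax value of $(\alpha/\sigma)^2\,\mathbb E\|\widehat\Sigma-\Sigma\|$. The infimum is over all adaptive randomized algorithms making at most $N$ queries, with unlimited memory. The supremum is over all instances satisfying (A1)–(A4) with the given $n,p,\alpha,\beta,h,\sigma$. Define $\mathcal R_F(N)$ in the same way for the Frobenius norm.

**Theorem 3.** *There is an absolute constant $C$ with the following property. If $4\le\kappa\le n$, $\kappa\le N\le n^2/8$ and $p\ge C(\kappa(1+N/n)+\log n)$, then*

$$\mathcal R_F(N)\gtrsim\sqrt{\frac\kappa N},\qquad \mathcal R_{\rm op}(N)\gtrsim\min\Big\{\sqrt{\frac\kappa N},\frac{\sqrt{\kappa n}}N\Big\}.\tag{1}$$

*These bounds hold even for quadratics with a known minimizer. If also $N\le n/2$, then*

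$$\mathcal R_{\rm op}(N)\gtrsim\min\{1,\chi/\sqrt N\}.\tag{2}$$

**Corollary 1.** *Under the hypotheses of Theorem 3, the minimax errors have the following orders.*

| Range | $\mathcal R_F(N)$ | $\mathcal R_{\rm op}(N)$ |
|---|---|---|
| $N\le n/2$, any $\chi$ | $\min\{1,(\sqrt\kappa+\chi)/\sqrt N\}$ | $\min\{1,(\sqrt\kappa+\chi)/\sqrt N\}$ |
| $N>n/2$, $\chi\le\sqrt\kappa$ | $\sqrt{\kappa/N}$ | $\sqrt{\kappa n}/N$ |

Some restrictions on $p$ and $N$ are necessary. A quadratic instance is determined by $n(p+1)$ queries. In any dimension, all $n$ Newton systems can be solved with $n^2$ queries, up to a logarithmic factor.

We do not determine the minimax error for $\kappa>n$, for small $p$, or when both $\chi>\sqrt\kappa$ and $N>n/2$.

## 5 Related work

**Approximate Newton inference.** The closest work is [LKLC18]. From it we take the view of $\Sigma$ as a covariance of Newton steps, and the computation of these steps by gradient differences. We do not address its LASSO or time series results.

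**Covariance estimation from an SGD trajectory.** For steps $t^{-a}$ with $a\in(\frac12,1)$, batch means have error of order $N^{-(1-a)/4}$ [CLTZ20, ZCW23]. Bias reduction improves this to $N^{-(1-a)/2}\sqrt{\log N}$ [WZLW26]. An estimator that sees only the trajectory cannot beat $N^{-(1-a)/2}$ [NH26, BNS26]. Our algorithms, like that of [LKLC18], choose their query points, so this barrier does not apply to them. Theorem 3 gives the limit in this stronger model.

**Estimators that form a Hessian.** Plug-in and online Newton estimators [CLTZ20, LHM22, KAN25] approach or attain the exponent $1/2$ using sampled Hessians. That exponent alone is therefore not new in fixed dimension. However, simulating a general sampled Hessian takes $p+1$ gradient queries, and these methods store a $p\times p$ matrix. Theorem 1 avoids both costs and has the optimal dependence on $\kappa$. We know of no earlier counterpart to Theorems 2 and 3.

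**Techniques.** Random stopping of a Neumann series goes back to von Neumann and Ulam [FL50]; see [RG15] for randomized debiasing in general. Series of sampled Hessians appear in [ABH17] and, with random truncation, in [GW18]. Treating a leading subspace accurately and sampling the rest is the idea of Hutch++ [MMMW21]. Lemma 7 is a noisy version of the randomized range finder [HMT11], proved by the symmetrization argument for the $M^*$ bound [Ver15]. Lemma 5 follows the weighted averaging arguments of [LSB12, Sti19]. Conditioning a random matrix on adaptive queries is a standard route to lower bounds; see [BHSW20].

## A The algorithm for several passes over the data (Section 3)

Throughout the appendices we replace $f_i(\theta)$ by $(\alpha/\sigma^2)f_i(\sigma\theta/\alpha)$, and rescale $\theta_0$ and $\delta$ accordingly. This multiplies $\Sigma$ by $\alpha^2/\sigma^2$ and gives $\alpha=\sigma=1$, $\beta=\kappa$ and $h=\chi$. The number $\zeta=h\delta/\alpha$ is unchanged. Write $H_\theta$ and $G_\theta$ for the matrices $H$ and $G$ evaluated at the anchor $\theta$.

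For Algorithm 2, set

$$\rho=\sqrt{\kappa/n},\qquad m=\lceil n/\kappa\rceil,\qquad k=2^J\in[N/n,\,2N/n),\qquad k_\ell=2^{-\ell}k.$$

The first subroutine estimates $MQ$, where $M$ is symmetric and $Q$ has orthonormal columns. It uses a randomized routine $\mathcal O(x)$ that approximates $Mx$.

> **$\mathrm{Block}(\mathcal O,Q)$.** Let $L\ge0$ be the least integer such that $Q$ has at most $4^L$ columns. Let $\mathcal O_j$ average $2^j$ calls to $\mathcal O$. Return $\mathrm{Block}_0(Q)$, where $\mathrm{Block}_j(Q)$ is defined as follows.
> 1. Apply $\mathcal O_j$ to each column of $Q$, obtaining $Y$. If $j=L$, return $Y$.
> 2. Draw $4^{L-j-1}$ independent standard Gaussian vectors $\omega$. Let $Q'$ be an orthonormal basis for the span of the vectors $\mathcal O_j(Q\omega)-Y\omega$.
> 3. Return $(I-Q'Q'^\top)Y+Q'\,\mathrm{Block}_{j+1}(Q')^\top Q$.

The second subroutine is an accurate, nearly unbiased Newton solver. We define it for unit $x$ and extend it by positive homogeneity. SVRG epochs are as in Lemma 6.

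> **$\mathrm{Solve}_\ell(x)$.**
> 1. Let $\phi$ be the average of $\phi_i(z)=\delta^{-2}[f_i(\theta+\delta z)-\delta\langle\nabla f_i(\theta),z\rangle]-\langle x,z\rangle$.
> 2. Run $4\ell$ SVRG epochs on $\phi$ from $0$, obtaining $z$. If $\|z\|>2$, reset $z=0$.
> 3. Compute $r=-\nabla\phi(z)$. Return $z$ plus the average of $m$ calls to $\mathrm{Inv}(r)$.

The full algorithm is as follows.

> **Algorithm 2: inference with several passes.**
> 1. Run step 1 of Algorithm 1 with $n$ in place of $N$, followed by $3k$ SVRG epochs on $f$. The result is the anchor $\theta$.
> 2. Query all gradients at $\theta$. Let $s=\operatorname{tr}G_\theta$, and return $0$ if $s=0$. Otherwise diagonalize $G_\theta/s=\sum_j\lambda_jw_jw_j^\top$ with $\lambda_1\ge\lambda_2\ge\cdots$. Let $\Gamma_0$ collect the terms with $j\ge k$. For $1\le\ell\le J$, let $\Gamma_\ell=W_\ell\Lambda_\ell W_\ell^\top$ collect those with $k_\ell\le j<2k_\ell$.
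> 3. For $1\le\ell\le J$, let $Y_\ell$ be $\mathrm{Block}(\mathrm{Solve}_\ell,W_\ell)$ with its singular values capped at $1$. Set $\widehat M_\ell=Y_\ell\Lambda_\ell Y_\ell^\top$.
> 4. For $t=1,\dots,km$, let $g_t=w_j$ with probability $\lambda_j$ for $j\ge k$, and $g_t=0$ otherwise. Let $u_t,v_t$ be two calls to $\mathrm{Inv}(g_t)$. Set $\widetilde M=\frac1{km}\sum_tu_tv_t^\top$.
> 5. Let $\mathcal O(x)$ average $m$ runs of $\mathrm{Inv}(\Gamma_0\mathrm{Inv}(x))$. Let $Q$ be an orthonormal basis for the span of $k$ independent vectors $\mathcal O(\omega)-\widetilde M\omega$, with $\omega\sim\mathcal N(0,I_p)$. Set $\widehat M_0=(I-QQ^\top)\widetilde M+Q\,\mathrm{Block}(\mathcal O,Q)^\top$.
> 6. Return the symmetric part of $s\sum_{\ell=0}^J\widehat M_\ell$.

## B Proofs

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $\Delta(\theta)=f(\theta)-f(\hat\theta)$. Convexity and smoothness of the components give the standard inequality

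$$\mu(\theta)^2:=\frac1n\sum_i\|\nabla f_i(\theta)-\nabla f_i(\hat\theta)\|^2\le2\kappa\Delta(\theta).\tag{3}$$

We have $\operatorname{tr}G\le1$ and $\|H_\theta^{-1}-H^{-1}\|\le\chi\|\theta-\hat\theta\|\le\chi\sqrt{2\Delta(\theta)}$. Together with Cauchy–Schwarz, these give

$$\|H_\theta^{-1}GH_\theta^{-1}-\Sigma\|_F\le2\chi\sqrt{2\Delta(\theta)},\qquad\|G_\theta-G\|_F\le2\mu(\theta)+\mu(\theta)^2.\tag{4}$$

### B.1 Proof of Theorem 1

**Lemma 1.** *Fix $\theta$ and let $\zeta\le1/16$. The randomness of a call to $\mathrm{Inv}$ determines a matrix $B$ such that, for every $x$:*

- *(a) $\mathbb EB=H_\theta^{-1}$, and both $\mathbb E\|Bx\|^2$ and $\mathbb E\|B^\top x\|^2$ are at most $8\|x\|^2$;*
- *(b) $\mathbb E\|Bx-H_\theta^{-1}x\|^2\le3x^\top H_\theta^{-1}x$;*
- *(c) $\|\mathrm{Inv}(x)-Bx\|_{L^2}\lesssim\zeta\|x\|$.*

*Proof.* Let $\eta=1/\kappa$, so that $q=1-\eta/2$. Let $H_i=\nabla^2f_i(\theta)$ and $A_j=I-\eta H_{i_j}$. Replacing $D_i(u)$ by $H_iu$ in the inner loop gives iterates $\bar u_j$ and output $Bx$, where

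$$B=\eta\sum_{t=0}^\tau q^{-t}A_\tau\cdots A_{\tau-t+1}.$$

Since $H_i^2\preceq\kappa H_i$, every $v$ satisfies

$$\mathbb E\|A_jv\|^2\le\|v\|^2-\eta v^\top H_\theta v\le q^2\|v\|^2.\tag{5}$$

(a) The $A_j$ are independent and symmetric. By (5), given $\tau$, both $Bx$ and $B^\top x$ have $L^2$ norm at most $\eta(\tau+1)\|x\|$. Also $\mathbb E(\tau+1)^2=(1+q)/(1-q)^2\le8/\eta^2$. Since $\mathbb P(\tau\ge t)=q^t$, we get $\mathbb EB=\eta\sum_{t\ge0}(I-\eta H_\theta)^t=H_\theta^{-1}$.

(b) The geometric law is memoryless, so $Bx$ has the law of $\eta x+\xi q^{-1}AB'x$. Here $\xi\sim\mathrm{Bernoulli}(q)$, $A\sim A_1$ and $B'\sim B$ are independent. The vector $z=H_\theta^{-1}x$ satisfies $z=\eta x+(\mathbb EA)z$. Hence $Bx-z$ has the law of

$$\xi q^{-1}A(B'x-z)+(\xi q^{-1}A-\mathbb EA)z .$$

The two terms are orthogonal in $L^2$, because $B'x-z$ is centered. Let $V=\mathbb E\|Bx-z\|^2$, which is finite by (a). The first term has second moment at most $qV$. The second has second moment

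$$(q^{-1}-1)\mathbb E\|Az\|^2+\mathbb E\|(A-\mathbb EA)z\|^2\le\tfrac\eta2\|z\|^2+\eta z^\top H_\theta z .$$

Thus $\frac\eta2V\le\frac{3\eta}2z^\top H_\theta z$.

(c) By (A3), $\|D_i(u)-H_iu\|\le\zeta\|u\|$. Run both recursions without stopping and put $e_t=\|u_t-\bar u_t\|_{L^2}$. Using (5), $q^{-1}\le2$ and $\|\bar u_{t-1}\|_{L^2}\le\eta t\|x\|$, we obtain

$$e_t\le e_{t-1}+2\eta\zeta\big(e_{t-1}+\eta t\|x\|\big),\qquad e_0=0.$$

Therefore $e_t\le2\zeta(\eta t)^2e^{2\eta\zeta t}\|x\|$. Averaging over $\tau$ gives

$$\sum_t(1-q)q^te_t^2\le2\zeta^2\|x\|^2\,\eta\sum_t(\eta t)^4e^{-\eta t/4}\lesssim\zeta^2\|x\|^2.\qquad\square$$

**Lemma 2.** *Fix $\theta$ and let $\zeta\le1/16$. Let $(g_t,g_t^\star)$ be i.i.d., with $\mathbb E\|g_t^\star\|^4\le1$ and $\|g_t-g_t^\star\|_{L^2}\le\mu$. If $u_t,v_t$ are two calls to $\mathrm{Inv}(g_t)$, then*

$$\mathbb E\Big\|\frac1T\sum_{t=1}^Tu_tv_t^\top-H_\theta^{-1}\mathbb E[g_1^\star g_1^{\star\top}]H_\theta^{-1}\Big\|_F\lesssim T^{-1/2}+\zeta+\mu+\mu^2 .$$

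*Proof.* Let $B_t,B_t'$ be the matrices of the two calls, and let $X_t=(B_tg_t^\star)(B_t'g_t^\star)^\top$. By Lemma 1(a), the $X_t$ are i.i.d. with the stated mean and $\mathbb E\|X_t\|_F^2\le64$. Their average therefore has expected error at most $8/\sqrt T$.

By Lemma 1(a) and (c), both $u_t-B_tg_t^\star$ and $v_t-B_t'g_t^\star$ have $L^2$ norm $O(\zeta+\mu)$. Cauchy–Schwarz then gives $\mathbb E\|u_tv_t^\top-X_t\|_F\lesssim\zeta+\mu+\mu^2$. $\square$

To prove Theorem 1, condition on $\theta$. Apply Lemma 2 with $g_t^\star=\nabla f_i(\hat\theta)$, where $i$ is the index used for $g_t$. Symmetrization does not increase the error, so (3) and (4) give

$$\mathbb E\|\widehat\Sigma-\Sigma\|_F\lesssim\sqrt{\kappa/N}+\zeta+(\sqrt\kappa+\chi)\,\mathbb E\sqrt{\Delta(\theta)}+\kappa\,\mathbb E\Delta(\theta).$$

Lemma 5 gives $\mathbb E\Delta(\theta)\le72/N$, and the bound follows because $\kappa\le N$. A call to $\mathrm{Inv}$ makes at most $2\tau$ queries, and $\mathbb E\tau\le2\kappa$. The expected total is $O(N)$. $\square$

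### B.2 Proof of Theorem 2

Call a randomized routine $\mathcal O$ an *$(\varepsilon,r)$-oracle for $M$* if, for every $x$,

$$\|\mathcal O(x)-Mx\|_{L^2}\le\varepsilon\|x\|,\qquad\|\mathbb E\mathcal O(x)-Mx\|\le\varepsilon\|x\|/r .$$

**Lemma 3.** *Let $r\ge1$, and let $\mathcal O$ be an $(\varepsilon,r)$-oracle for a symmetric matrix $M$. If $Q$ has at most $r$ orthonormal columns, then $\mathrm{Block}(\mathcal O,Q)$ makes $O(r)$ calls to $\mathcal O$, and*

$$\mathbb E\|\mathrm{Block}(\mathcal O,Q)-MQ\|\lesssim\varepsilon.$$

*Proof.* The input at level $j$ has at most $r_j=4^{L-j}$ columns, and $4^L\le4r$. The number of calls is at most $\sum_j2r_j2^j=O(r)$. On unit vectors, $\mathcal O_j$ has bias $O(4^{-L}\varepsilon)$ and mean square error $O(2^{-j}\varepsilon^2)$.

Condition on the input $Q$ at level $j$, and let $F=MQ-Y$. Then $\mathbb E\|F\|_F^2\lesssim r_j2^{-j}\varepsilon^2$. At level $L$ this bounds the expected error by $O(2^{-L/2}\varepsilon)$. For $j<L$, the symmetry of $M$ gives

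$$MQ-\mathrm{Block}_j(Q)=(I-Q'Q'^\top)F+Q'\big(MQ'-\mathrm{Block}_{j+1}(Q')\big)^\top Q.\tag{6}$$

Given $Y$, the vectors spanning $Q'$ are independent copies of

$$y=F\omega+\big(\mathcal O_j(Q\omega)-MQ\omega\big).$$

They satisfy $\mathbb E\|y\|^2\lesssim\|F\|_F^2+r_j2^{-j}\varepsilon^2$. Their bias in the sense of Lemma 7 is $b\lesssim4^{-L}\varepsilon\sqrt{r_j}\le2^{-j}\varepsilon$. Apply that lemma with $r_j/4$ copies and average over $Y$. This gives

$$\mathbb E\|(I-Q'Q'^\top)F\|\lesssim2^{-j/2}\varepsilon.$$

The last term in (6) has norm at most the error at level $j+1$. Summing over the levels proves the lemma. $\square$

The hypothesis on $\delta$ in Theorem 2 implies

$$\kappa\zeta\sqrt p\le\rho/k^2.\tag{7}$$

**Lemma 4.** *For $1\le\ell\le J$, the routine $\mathrm{Solve}_\ell$ is an $(O(4^{-\ell}\rho),k_\ell)$-oracle for $H_\theta^{-1}$. It makes $m$ calls to $\mathrm{Inv}$ and $O(\ell n)$ other queries.*

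*Proof.* Each $\phi_i$ is convex and $\kappa$-smooth, and its gradient costs two queries. This gives the query count.

The function $\phi$ is $1$-strongly convex, with $\|\nabla\phi(0)\|=1$. Its minimizer $z^\star$ therefore satisfies $\|z^\star\|\le1$ and $\phi(0)-\phi(z^\star)\le\frac12$. A point of norm above $2$ has gap above $\frac12$, so the reset cannot increase the gap. Lemma 6 gives $\mathbb E\phi(z)-\phi(z^\star)\le16^{-\ell}$.

For $\|v\|\le2$, condition (A3) gives

$$H_\theta\preceq\nabla^2\phi(v)+2\zeta I\preceq2\nabla^2\phi(v),\qquad\|\nabla\phi(v)-(H_\theta v-x)\|\le2\zeta.$$

The first inequality implies $(z-z^\star)^\top H_\theta(z-z^\star)\le4(\phi(z)-\phi(z^\star))$. The second implies $\|r-H_\theta(z^\star-z)\|\le4\zeta$. It follows that

$$\mathbb E\,r^\top H_\theta^{-1}r\lesssim16^{-\ell}+\zeta^2.$$

We also have $\|z+H_\theta^{-1}r-H_\theta^{-1}x\|\le2\zeta$ and $\|r\|\le3\kappa$.

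Now apply Lemma 1 conditionally on $z$, using $1/m\le\rho^2$. The output has bias $O(\kappa\zeta)$ and $L^2$ error $O(4^{-\ell}\rho+\kappa\zeta)$. Finally, $4^\ell k_\ell\le k^2$, so (7) gives $\kappa\zeta\le4^{-\ell}\rho/k_\ell$. $\square$

To prove Theorem 2, condition on $\theta$ and let $M_\ell=H_\theta^{-1}\Gamma_\ell H_\theta^{-1}$. Since $\sum_j\lambda_j=1$, we have $\lambda_j\le1/j$. Hence $\|\Gamma_\ell\|\le2^\ell/k$ for all $\ell\ge0$, and $\|\Gamma_0\|_F^2\le1/k$.

**Leading eigenvectors.** Let $\ell\ge1$. Because $\|H_\theta^{-1}W_\ell\|\le1$, capping the singular values at most doubles the spectral error. Lemmas 3 and 4 give $\mathbb E\|Y_\ell-H_\theta^{-1}W_\ell\|\lesssim4^{-\ell}\rho$. Thus

$$\mathbb E\|\widehat M_\ell-M_\ell\|\le2\|\Lambda_\ell\|\,\mathbb E\|Y_\ell-H_\theta^{-1}W_\ell\|\lesssim2^{-\ell}\rho/k.\tag{8}$$

**Remaining eigenvectors.** Let $F=M_0-\widetilde M$. Lemma 2 with $\mu=0$, together with (7), gives $\mathbb E\|F\|_F\lesssim\rho/\sqrt k$.

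By Lemma 1, the routine in step 5 satisfies $\|\mathcal O(x)-Ux\|_{L^2}\lesssim\zeta\|x\|$. Here $U$ is an average of $m$ independent matrices $B\Gamma_0B'$, each with mean $M_0$. Lemma 1(a) gives

$$\mathbb E\|B\Gamma_0B'x\|^2\le64\|x\|^2/k^2,\qquad\mathbb E\|B\Gamma_0B'\|_F^2\le8\,\mathbb E\|B'^\top\Gamma_0\|_F^2\le64/k.\tag{9}$$

By (7) and the first bound in (9), $\mathcal O$ is an $(O(\rho/k),k)$-oracle for $M_0$. By the second bound, given $\widetilde M$, the vector $y=\mathcal O(\omega)-\widetilde M\omega$ satisfies

$$\|y\|_{L^2}\lesssim\|F\|_F+\rho/\sqrt k+\zeta\sqrt p,\qquad\mathbb E\big\|\mathbb E[y\mid\omega]-F\omega\big\|\lesssim\zeta\sqrt p .$$

Lemma 7 and (7) yield $\mathbb E\|(I-QQ^\top)F\|\lesssim\rho/k$. Moreover,

$$M_0-\widehat M_0=(I-QQ^\top)F+Q\big(M_0Q-\mathrm{Block}(\mathcal O,Q)\big)^\top.$$

Lemma 3, applied conditionally on $Q$, now gives $\mathbb E\|\widehat M_0-M_0\|\lesssim\rho/k$. Adding (8) over $\ell$, we obtain

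$$\mathbb E\big[\|\widehat\Sigma-H_\theta^{-1}G_\theta H_\theta^{-1}\|\;\big|\;\theta\big]\lesssim s\rho/k.$$

**The anchor.** Lemmas 5 and 6 give $\mathbb E\Delta(\theta)\le72e^{-2k}/n$. By (3), $\mathbb Es\le\mathbb E(1+\mu(\theta))^2\lesssim1$. By (3) and (4),

$$\mathbb E\|H_\theta^{-1}G_\theta H_\theta^{-1}-\Sigma\|\lesssim(\rho+\chi/\sqrt n)e^{-k}.$$

Since $k\ge N/n$ and $e^{-k}\le1/k$, the error bound follows.

**Query count.** There are $O(km)=O(N/\kappa)$ calls to $\mathrm{Inv}$, with expected total cost $O(N)$. The other queries number $O(nk+n\sum_\ell\ell k_\ell)=O(N)$. $\square$

### B.3 Proof of Theorem 3

We draw a random instance and show that, with constant probability, it satisfies (A1)–(A4) and the error is large. By conditioning on the algorithm's seed, we may assume that the algorithm is deterministic and stops within $N$ queries on every input.

Both constructions use $\theta_0=0$ and $\nu=\min\{n,2N\}$ disjoint groups of $\lfloor n/\nu\rfloor$ indices. Each group has weight

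$$w=\lfloor n/\nu\rfloor/n\in[1/(2\nu),\,1/\nu].$$

#### B.3.1 Proof of (1)

**The instance.** Let $r=\lceil2N/\nu\rceil$ and $d=p-r$. For $C$ large enough, the hypotheses give

$$2N\le\nu r\le4N,\qquad\kappa\le\nu,\qquad2r\le n,\qquad d\ge\max\{\kappa r,\,2\log(50n)\}.$$

Let $Z_1,\dots,Z_\nu\in\mathbb R^{d\times r}$ have independent $\mathcal N(0,a\kappa/d)$ entries, where $a\le1/18$ is an absolute constant chosen below. For $i$ in group $j$, set

$$f_i(\theta)=\tfrac12\theta^\top(I+X_jX_j^\top)\theta+g_i^\top\theta,\qquad X_j=\begin{pmatrix}I_r\\Z_j\end{pmatrix}.$$

Indices outside the groups use $Z=0$. The vectors $g_i$ are deterministic. Each of $\pm e_1,\dots,\pm e_r$ occurs $\lfloor n/(2r)\rfloor$ times, and the remaining $g_i$ are zero.

Then $\hat\theta=0$ and $G=\gamma\operatorname{diag}(I_r,0)$ with $\gamma\ge1/(2r)$. The Hessian is

$$H=\begin{pmatrix}2I&\bar Z^\top\\\bar Z&I+K\end{pmatrix},\qquad\bar Z=w\sum_jZ_j,\qquad K=w\sum_jZ_jZ_j^\top .$$

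Put $V=\mathbb E\|\bar Z\|_F^2=a\kappa w^2\nu r$.

**Three likely events.** A standard Gaussian $d\times b$ matrix has norm above $\sqrt d+\sqrt b+t$ with probability at most $e^{-t^2/2}$. In particular, its expected squared norm is $O(d+b)$. Each of the following events has probability at least $49/50$.

1. $\max_j\|Z_j\|^2\le9a\kappa\le\kappa/2$. This follows from a union bound with $t=\sqrt d$. On this event the component Hessians lie between $I$ and $(2+\kappa/2)I\preceq\kappa I$, so (A1)–(A4) hold.
2. $\|K\|\le1/200$. Indeed, $\mathbb E\|K\|\lesssim a(\kappa/\nu+\kappa r/d)\le2a$, so Markov's inequality applies for small enough $a$.
3. $\|\bar Z\|_F^2\le50V$, by Markov's inequality.

**Reduction to estimating $\bar Z$.** Let $S=2I-\bar Z^\top(I+K)^{-1}\bar Z$. By block inversion, the lower left $d\times r$ block of $\Sigma$ is

$$\Sigma_{21}=-\gamma(I+K)^{-1}\bar ZS^{-2}.$$

Cauchy–Schwarz gives $\bar Z\bar Z^\top\preceq K$, so the eigenvalues of $S$ lie in $[2-\|K\|,2]$. On event 2 this implies $\|4S^{-2}-I\|\le3\|K\|$. Also $\|(I+K)^{-1}-I\|\le\|K\|$. On events 2 and 3 we therefore have

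$$\|-4\Sigma_{21}/\gamma-\bar Z\|_F\le4\|K\|\,\|\bar Z\|_F\le\sqrt{V/50}.\tag{10}$$

**What the queries reveal.** A query to group $j$ at $(x,y)\in\mathbb R^r\times\mathbb R^d$ can be answered by revealing first $Z_j^\top y$ and then $Z_j(x+Z_j^\top y)$. These are $r+d$ adaptively chosen linear measurements of $Z_j$ alone.

Given adaptive linear measurements, a standard Gaussian vector remains Gaussian. Its conditional covariance is the projector onto the orthogonal complement of the measured directions. This follows by induction, since each direction is determined by the earlier answers.

Here the projector is block diagonal in $j$. Since $d\ge4r$ and $N\le\nu r/2$, its rank is at least

$$\nu dr-N(r+d)\ge\tfrac38\nu dr.$$

Hence, given all the measurements, $\bar Z$ is Gaussian with total variance at least $3V/8$. The matrix $\widehat Z=-4\widehat\Sigma_{21}/\gamma$ is a function of the measurements. Lemma 8 gives

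$$\mathbb P\big(\|\widehat Z-\bar Z\|_F\ge\sqrt{V/8}\big)\ge4/27.$$

With probability at least $\frac4{27}-\frac3{50}>\frac1{12}$, this event and events 1–3 all occur. In that case (10) gives

$$\|\widehat\Sigma_{21}-\Sigma_{21}\|_F\ge\frac{\gamma\sqrt V}{20}\gtrsim\sqrt{\frac\kappa{\nu r}}\gtrsim\sqrt{\frac\kappa N}.$$

This proves the Frobenius bound. The block has $r\le1+2N/n$ columns, and its spectral norm is at least $r^{-1/2}$ times its Frobenius norm. This proves the spectral bound. $\square$

#### B.3.2 Proof of (2)

Now $\nu=2N$. Let $\chi'=\min\{\chi,\sqrt N\}$. If $\chi'<100$, then (2) follows from (1), so assume $\chi'\ge100$. We work in one dimension and add $\frac12\|\cdot\|^2$ in the other coordinates.

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and

$$\psi''(t)=2+\max\{-1,\min\{1,\chi't\}\}.$$

For $|t|\le1/\chi'$, a direct calculation gives $\psi''(t)^2=4+2\chi'\psi'(t)$.

Take independent uniform signs $\xi_1,\dots,\xi_\nu$. Let $f_i(t)=\psi(t)-\xi_jt/10$ in group $j$, and $f_i=\psi$ outside the groups. With $X=w\sum_j\xi_j$, we have $\psi'(\hat\theta)=X/10$.

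By Chebyshev's inequality, $|X|\le10/\sqrt N$ with probability at least $199/200$. On this event $|\hat\theta|\le N^{-1/2}\le\min\{1/\chi',\kappa^{-1/2}\}$. Conditions (A1)–(A4) then hold, and

$$\Sigma=\Phi(X),\qquad\Phi(x)=\frac{w\nu-x^2}{100\,(4+\chi'x/5)}.$$

For $|x|\le10/\sqrt N$ we have $|x|\le0.1$, $w\nu-x^2\ge0.49$ and $4+\chi'x/5\in[2,6]$. Differentiation gives $-\Phi'(x)\gtrsim\chi'$ on this interval.

At least $N$ groups are never queried. Resample their signs, obtaining $X'$. The new instance has the same law and produces the same output. Given the transcript, $X-X'$ is a weighted sum of independent signs with variance at least $2w^2N\ge1/(8N)$.

By Lemma 8, with probability at least $\frac4{27}-\frac1{100}$, both $X$ and $X'$ lie in the interval and $|\Phi(X)-\Phi(X')|\gtrsim\chi'/\sqrt N$. The errors on the two instances sum to at least this difference, and they are identically distributed. This proves (2). $\square$

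### B.4 Proof of Corollary 1

The lower bounds are Theorem 3. For the upper bounds, we first make the query budgets deterministic.

Each algorithm makes at most $b$ calls to $\mathrm{Inv}$, for a deterministic $b\asymp N/\kappa$. The lengths of these calls are independent, with mean at most $2\kappa$ and variance at most $4\kappa^2$. Stop and return $0$ if their total exceeds $4\kappa b$. By Chebyshev's inequality this has probability at most $1/b$. Since $\|\Sigma\|_F\le1$, the expected error increases by $O(\kappa/N)$, which both bounds absorb.

Now run the algorithms with parameter $N'=\lfloor cN\rfloor$, for a small absolute constant $c$. If $N'<\kappa$, or if the required bound is of constant order, return $0$. Use Theorem 2 for the spectral norm when $N'\ge n$, and Theorem 1 in all remaining cases. $\square$

## C Technical lemmas

**Lemma 5.** *If $\mathbb E\|\theta_0-\hat\theta\|^2\le1/\kappa$ and $N\ge\kappa$, the anchor of Algorithm 1 satisfies $\mathbb E\Delta(\theta)\le72/N$. From distance $R$, such a start is reached in $O(\kappa\log(2+\kappa R^2))$ SGD steps of size $1/(4\kappa)$.*

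*Proof.* Let $r_t=\mathbb E\|\theta_t-\hat\theta\|^2$ and $\Delta_t=\mathbb E\Delta(\theta_t)$. By (3), the stochastic gradient has second moment at most $4\kappa\Delta_t+2$. For a step $\gamma\le1/(4\kappa)$, strong convexity gives

$$r_{t+1}\le(1-\gamma)r_t-\gamma\Delta_t+2\gamma^2.$$

With $\gamma=1/(4\kappa)$, this yields $r_t\le(1-\gamma)^tR^2+1/(2\kappa)$, which proves the second claim.

With $\gamma=2/a_t$ and $a_t=t+8\kappa$, it yields

$$(a_t-1)\Delta_t\le\tfrac12(a_t-1)(a_t-2)r_t-\tfrac12a_t(a_t-1)r_{t+1}+4.$$

Summing over $t<N$, the right side telescopes to at most $32\kappa^2r_0+4N\le36N$. The weights sum to at least $N^2/2$, and convexity completes the proof. $\square$

**Lemma 6** ([JZ13, Theorem 1]). *Consider a $1$-strongly convex average of $n$ convex, $\kappa$-smooth functions. Run one SVRG epoch with step $1/(10\kappa)$ and $\lceil50\kappa\rceil$ inner iterations, returning a uniformly chosen inner iterate. This uses $O(n+\kappa)$ component gradients and multiplies the expected optimality gap by at most $1/2$.*

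**Lemma 7.** *Let $F$ be a fixed matrix and $\omega$ a standard Gaussian vector. Let $y$ be a square-integrable random vector on the same probability space, and set $b=\mathbb E\|\mathbb E[y\mid\omega]-F\omega\|$. If $P$ projects onto the span of $r$ independent copies of $y$, then*

$$\mathbb E\|(I-P)F\|\le\sqrt{\pi/2}\,\Big(\frac{2\|y\|_{L^2}}{\sqrt r}+b\Big).$$

*Proof.* For $\|x\|\le1$, Jensen's inequality gives

$$\mathbb E|x^\top y|\ge\mathbb E|x^\top F\omega|-b=\sqrt{2/\pi}\,\|F^\top x\|-b.$$

Let $y_1,\dots,y_r$ be the copies, and define

$$\Xi=\sup_{\|x\|\le1}\Big(\mathbb E|x^\top y|-\frac1r\sum_j|x^\top y_j|\Big).$$

Restricting the supremum to vectors orthogonal to all the $y_j$ shows that $\sqrt{2/\pi}\,\|(I-P)F\|\le\Xi+b$. Symmetrization and the contraction inequality, with independent uniform signs $\xi_j$, give

$$\mathbb E\,\Xi\le2\,\mathbb E\Big\|\frac1r\sum_j\xi_jy_j\Big\|\le\frac{2\|y\|_{L^2}}{\sqrt r}.\qquad\square$$

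**Lemma 8.** *Let $Y$ be a Gaussian vector with arbitrary mean, or a real linear combination of independent uniform signs. Then*

$$\mathbb P\big(\|Y\|^2\ge\tfrac13\mathbb E\|Y\|^2\big)\ge4/27.$$

*Proof.* Each coordinate satisfies $\mathbb EY_i^4\le3(\mathbb EY_i^2)^2$. By Cauchy–Schwarz, $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. The Paley–Zygmund inequality applied to $\|Y\|^2$ gives the lower bound $(2/3)^2/3$. $\square$
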